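# How Much Does a Shortlist Lose? The Exact Price of Shortlisting in Joint Decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a common form of human-algorithm collaboration, an algorithm narrows $n$ items to a shortlist and a human picks her favorite from it. Prior theory compares this system with each agent alone, or with other shortlists. We compare it with the best of *all* ways to combine the two agents' information, including voting, dialogue and full Bayesian pooling. Suppose the best shortlist finds the best item with probability $s$. We prove that no protocol finds it with probability above $s+s\ln(1/s)$. This holds for the Mallows model and for every random utility model with log-concave noise, whatever the number of items, their values and the agents' accuracies. The curve is exact: for every $s$, there are instances on which a simple vote approaches it while no rule for choosing the presented set does better than $s+o(1)$. The worst-case loss from shortlisting is therefore exactly $1/e$. The two standard noise models behave very differently. On hard Mallows instances, the agents' accuracy parameters add and a shortlist is asymptotically optimal among all protocols. Under Gaussian noise, the best shortlist can succeed a quarter of the time where voting succeeds half of the time. This Gaussian gap falls to at most $1/(r+1)$ if the list carries $r$ confidence grades and the human anchors on them by the right amount.

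## 1 Introduction

We start from a concrete case.

> A herbarium must match each incoming specimen to one of $n$ species. An image model proposes a few candidates, and Nadia, a botanist, examines the specimen and picks the candidate she finds most convincing. After the length of the list has been tuned, the pair is right more often than either is alone. They still make mistakes, and the director is considering a redesign. Nadia and the model could vote, exchange scores, or confer over several rounds. How much could any redesign gain? Are the remaining mistakes due to the shortlist, or do the two simply not know enough?

Donahue, Gollapudi and Kollias (2024) modeled this situation with two noisy rankings. They proved that a list of two items beats either agent alone when the rankings are independent, equally accurate Mallows draws. Their paper asks which list length is best, and leaves other noise models and other forms of interaction, such as voting, to future work.

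Beating each agent alone does not answer the director's question. A shortlist discards the algorithm's order within the list, and it discards the human's opinion of every item outside it. One might expect the cost of this to grow without bound with $n$. We show that it is governed by a single curve that does not depend on $n$:

$$\text{best shortlist}=s\quad\Longrightarrow\quad\text{best protocol}\le\Psi(s):=s+s\ln(1/s).$$

For example, if the best shortlist is right 20% of the time, no redesign reaches 53%. If some protocol has error $\varepsilon$, a shortlist has error at most $\sqrt{2\varepsilon}$.

Section 2 reviews related work and Section 3 sets up the model. Section 4 proves a ceiling on the accuracy of every protocol. Section 5 contains the main result: the guarantee $\Psi$ (Theorem 1), a version for lists of fixed length (Theorem 2), and a matching construction at every point of the curve (Theorem 3). Section 6 shows that shortlists are asymptotically lossless in the Mallows model but not in the Gaussian model, where it also finds the optimal list length. Section 7 allows correlated errors and shows that calibrated anchoring closes the Gaussian gap. Full proofs are in Appendix A.

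## 2 Related work

The closest work is Donahue, Gollapudi and Kollias (2024). We use their model, and our Lemma 1 builds on their device of swapping the best item with another. Song et al. (2025) extend the model to misaligned preferences, and Donahue, Immorlica and Lucier (2025) study selection from a ranking with side information. In the literature on prediction sets, Straitouri et al. (2023) tune conformal sets to an expert, and De Toni et al. (2024) show that finding the optimal set is NP-hard. Lagziel and Lehrer (2022) show that adding a screening stage can hurt. To our knowledge, no earlier work bounds the gap between shortlists and unrestricted protocols in these ranking models.

A second line of work asks when a team can beat both of its members, which Bansal et al. (2021) call *complementarity*. Peng, Garg and Kleinberg (2024) prove an impossibility theorem for combining calibrated binary predictions. Steyvers et al. (2022), Amin et al. (2026) and Guo, Wu and Yiu (2026) study how correlation limits the gain. We measure instead how much of the available gain one interface captures. This is in the spirit of Kleinberg and Kleinberg (2018) on delegation, although our agents share a goal.

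Several of our tools have precedents. Our monotonicity assumption is a variant of inversion-monotonicity (Song et al., 2025) and stochastic consistency (Kleinberg, Sinanaj and Tardos, 2026). Comparing posteriors by symmetry goes back to Bahadur and Goodman (1952), and the correction term in Lemma 1 resembles Hunter's (1976) tree bound. Once our problem is reduced to one dimension, the integral that gives $\Psi$ is the equal-revenue calculation from robust pricing, where the constant $1/e$ and log-uniform randomization also appear (Bergemann and Schlag, 2008). The rank-product vote is due to Breitling et al. (2004). The optimal accuracy in Theorem 5 is the familiar normal approximation for Gaussian channels (see Polyanskiy, Poor and Verdú, 2011); the comparison with shortlists is what is new there. Khovanova and Klain (2023) find square-root list lengths in a different problem, with two unrelated preference orders.

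## 3 Models and notation

### 3.1 Collaboration model

There are items $1,\dots,n$, and the goal is to pick item 1. The algorithm has scores $X=(X_1,\dots,X_n)$ and the human has scores $Y=(Y_1,\dots,Y_n)$. Each ranks by decreasing score, and ties have probability zero. If an agent has only a ranking, its scores are minus the positions.

A *protocol* is any rule, possibly randomized, that picks an item given $(X,Y)$. Rules may not use the names of the items, so permuting the input permutes the output. Equivalently, the items arrive in uniformly random order. We write

- $\mathrm{OPT}$ for the highest success probability of any protocol.

Every voting rule and every dialogue based on the agents' information is a protocol.

In a *shortlist* protocol, the algorithm chooses a set using $X$, and the human picks the member with the highest $Y_i$. An empty set counts as a failure. We write

- $P_k$ for the success probability of the algorithm's top $k$ items;
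- $C_t$ for the success probability of the *cutoff list* $\{i:X_i>t\}$, the form used in conformal prediction;
- $\mathrm{SET}$ for the supremum over all rules for choosing the set.

Thus $P_1$ is the algorithm alone and $P_n$ is the human alone. Let $R$ be the position of item 1 in the algorithm's ranking, and put $r_k=\Pr[R=k]$ and $F_k=\Pr[R\le k]$.

### 3.2 Assumptions

Until Section 7, $X$ and $Y$ are independent. This is the *unanchored* setting. We also need a high score to be evidence in an item's favor. Write $x^{ij}$ for the vector $x$ with coordinates $i$ and $j$ exchanged.

**Definition 1.** An agent is *monotone* if its scores have a density $p$, with respect to Lebesgue measure or counting measure on rankings, such that $p(x^{1j})\ge p(x)$ whenever $x_j>x_1$. It is *exchangeable* if permuting items $2,\dots,n$ leaves its distribution unchanged.

Both agents are assumed monotone. They need not agree on the merits of items $2,\dots,n$.

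### 3.3 Noise models

**Mallows model.** A ranking has probability proportional to $e^{-\phi d}$, where $d$ is its number of inversions and $\phi>0$ is the accuracy. Exchanging item 1 with an item above it lowers $d$, so the model is monotone. With $q=e^{-\phi}$, the ranking can be generated from the top by repeatedly choosing the $j$th best remaining item with probability proportional to $q^{j-1}$.

**Random utility model (RUM).** Items have values $\mu_1>\mu_2\ge\dots\ge\mu_n$, and the agent adds i.i.d. noise with a log-concave density. Gaussian, Gumbel (Plackett–Luce), logistic and Laplace noise all qualify, and the two agents may have different noise. Log-concavity implies that the score densities $f_j$ satisfy

$$f_j(t')f_l(t)\ge f_j(t)f_l(t')\qquad(j<l,\ t<t'),\tag{1}$$

so the model is monotone. In a *superstar* instance, $\mu_2=\dots=\mu_n$, as in a labeling task whose wrong labels are equally plausible. Both agents are then exchangeable.

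## 4 Preliminary tools: a ceiling on every protocol

Say that $j$ *dominates* $i$ if both agents rank $j$ above $i$. Let $D$ be the number of items that dominate item 1.

**Lemma 1.** *For any two independent monotone agents,*

$$\mathrm{OPT}\le\Pr[D=0]-\Pr[D=1].$$

The right side depends only on the two rankings, yet it also limits protocols that see the scores.

*Proof sketch.* Some undominated item has the highest posterior probability of being best, which gives the first term. Now suppose exactly one item dominates item 1. Exchanging their two human scores makes them neighbors on the Pareto frontier. Each neighbor then has at least the posterior weight of the original event, and a protocol can pick only one item. ∎

**Example 1.** Let both rankings be uniformly random, and let $H_n=\sum_{k\le n}1/k$. Then $\Pr[D=0]=H_n/n$ and $\Pr[D=1]=(H_n-1)/n$. The lemma gives the exact value $\mathrm{OPT}=1/n$.

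## 5 The price of a shortlist

### 5.1 A guarantee for every number of items

**Theorem 1.** *We have $\mathrm{OPT}\le\Psi(s)=s+s\ln(1/s)$ in each of the following cases:*

*(a) the algorithm follows a Mallows model, and $s=\max_kP_k$;*

*(b) at least one agent is exchangeable, and $s=\max_kP_k$;*

*(c) the algorithm follows a RUM, and $s=\sup_tC_t$.*

*In each case the other agent may be any monotone agent. In particular, $\mathrm{SET}\le\mathrm{OPT}\le\Psi(\mathrm{SET})$.*

*Proof sketch.* Call an item a *rival* if the human prefers it to item 1. A list succeeds if it reaches item 1 but stops before the first rival. In each case, these two depths are independent when measured on the right scale. A list that contains item 1 with probability $u$ therefore avoids all rivals with probability at most $s/u$. Item 1 is undominated exactly when it precedes all rivals, so $\Pr[D=0]\le\int_0^1\min(1,s/u)\,du=\Psi(s)$. ∎

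The proof also shows how to choose the list. In cases (a) and (b), let the *list of coverage $u$* be the shortest top-$k$ list with $F_k\ge u$. In case (c), let it be the cutoff list with $\Pr[X_1>t]=u$. This list can be calibrated without a model of the human.

**Corollary 1.** *In each case of Theorem 1:*

1. *$\mathrm{OPT}-s\le1/e$ and $1-s\le\sqrt{2(1-\mathrm{OPT})}$.*
2. *If $\mathrm{OPT}\ge1-\varepsilon$ with $0<\varepsilon<1$, the list of coverage $1-\sqrt\varepsilon$ succeeds with probability at least $(1-\sqrt\varepsilon)^2$.*
3. *If $\mathrm{OPT}\ge\Psi(s_0)$ with $0<s_0<1$, drawing the coverage from $[s_0,1]$ with density proportional to $1/u$ succeeds with probability at least $s_0$.*

### 5.2 Fixed length with arbitrary values

In a RUM with unequal wrong items, the position of item 1 is correlated with the order of the others. Theorem 1 avoids this by letting the length of the list vary. A list of fixed length does almost as well.

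**Theorem 2.** *Let both agents follow RUMs with the same values and any log-concave noise, and let $s=\max_kP_k$. Then*

$$\mathrm{OPT}\le\Psi(s)+r_2+r_3\qquad\text{and}\qquad1-\mathrm{OPT}\ge\tfrac12\,(1-\Psi(s)).$$

Here $r_2+r_3\le2P_1\le2s$. So the curve $\Psi$ is recovered whenever the algorithm alone rarely succeeds. Also, $\mathrm{OPT}\le(1+o(1))\,s\ln(1/s)$ as $s\to0$, and $1-s\le2\sqrt{1-\mathrm{OPT}}$ always.

*Proof sketch.* The expected number of rivals above a cutoff is a concave function of the expected number of wrong items above it. We use this to show that a top-$k$ list containing item 1 has, on average, no more rivals than a cutoff list with $k+1$ expected wrong items. We then compare with the full bound of Lemma 1, including its second term. ∎

### 5.3 The curve is exact

The *rank-product vote* picks the item whose two positions have the smallest product. It needs no scores and has no parameters.

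**Theorem 3.** *For every $s\in(0,1)$, there is a sequence of superstar RUM instances, with the same log-concave noise for both agents, along which:*

1. *each agent alone succeeds with probability tending to $0$;*
2. *$\max_kP_k$, $\sup_tC_t$ and $\mathrm{SET}$ all tend to $s$;*
3. *$\mathrm{OPT}$ and the success probability of the rank-product vote tend to $\Psi(s)$.*

Thus no smaller continuous function can replace $\Psi$ in Theorem 1(b) or (c). Taking $s=1/e$ shows that the worst-case additive loss is exactly $1/e$. Since the theorem covers $\mathrm{SET}$, a better method of building prediction sets cannot avoid this loss.

*Proof sketch.* Identifying the best item takes about $\ln n$ nats of evidence. The vote succeeds when the two agents' evidence adds up to this amount. A list of length $k$ fixes the split in advance: the algorithm must supply $\ln(n/k)$ and the human $\ln k$. We arrange for each agent's evidence to be a shifted exponential variable. With $c=\ln(1/s)$, the vote then succeeds with probability $(1+c)e^{-c}$, while the best fixed split achieves $e^{-c}$. ∎

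## 6 Mallows and Gaussian noise

### 6.1 Mallows: accuracies add

A Mallows agent alone succeeds with probability $A(\phi)=1/\sum_{i=0}^{n-1}e^{-i\phi}$.

**Theorem 4.** *For two Mallows agents with accuracies $\phi_a$ and $\phi_h$,*

$$\mathrm{OPT}\le A(\phi_a+\phi_h)\le A(\phi_a)+A(\phi_h).$$

*Along any sequence of instances with $A(\phi_a+\phi_h)\to0$,*

$$\max_kP_k=(1-o(1))\,A(\phi_a+\phi_h).$$

On hard instances, the team therefore performs like one agent of accuracy $\phi_a+\phi_h$, and no other protocol is asymptotically better. No protocol ever more than doubles the success probability of the better agent.

### 6.2 Gaussian: a constant gap

Consider a superstar instance with Gaussian noise of standard deviations $\sigma_a$ and $\sigma_h$. Define the total signal and the human's share of the precision by

$$d=(\mu_1-\mu_2)\sqrt{\sigma_a^{-2}+\sigma_h^{-2}},\qquad\theta=\frac{\sigma_h^{-2}}{\sigma_a^{-2}+\sigma_h^{-2}}.$$

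Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Fix $\theta\in(0,1)$ and $c\in\mathbb R$, and let $n\to\infty$ with $d=\sqrt{2\ln n}+c$. Then $P_1,P_n\to0$ and $\mathrm{OPT}\to\Phi(c)$, and the rank-product vote attains this limit. Both $\max_kP_k$ and $\mathrm{SET}$ tend to*

$$\max_{t\in\mathbb R}\ \Phi\!\left(\frac{(1-\theta)c-t}{\sqrt{1-\theta}}\right)\Phi\!\left(\frac{\theta c+t}{\sqrt\theta}\right).$$

*Every optimal list length satisfies $\ln k=\theta\ln n+O(\sqrt{\ln n})$.*

For equal accuracies and $c=0$, the best list has $n^{1/2+o(1)}$ items and succeeds with limiting probability $1/4$, against $1/2$ for the vote.

The limit is unchanged when the agents trade places. So the advantage of putting the more accurate agent last, which Donahue, Gollapudi and Kollias found for three Mallows items, vanishes in this regime.

## 7 Impact of correlation and anchoring

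We now drop independence. In the *correlated Gaussian model*, the values are arbitrary. The two errors on each item are bivariate normal with correlation $\rho$, independently across items. We assume

$$0\le\rho<\min(\sigma_a/\sigma_h,\ \sigma_h/\sigma_a).$$

The upper limit says that the optimal weights $c_a=\sigma_h^2-\rho\sigma_a\sigma_h$ and $c_h=\sigma_a^2-\rho\sigma_a\sigma_h$ are both positive.

A *list with $r$ grades* is a cutoff list that also shows which of $r$ score intervals each item falls in. The human *anchors* on it by adding a bonus, depending only on the grade, to her own score for each item.

**Theorem 6.** *In the correlated Gaussian model:*

1. *$\mathrm{OPT}\le\Psi(\sup_tC_t)$.*
2. *For every $r\ge1$, some list with $r$ grades and some choice of bonuses succeed with probability at least $\mathrm{OPT}-1/(r+1)$.*

Donahue, Gollapudi and Kollias showed that anchoring is harmful when the algorithm's ranking replaces the human's own information. Theorems 5 and 6 address the opposite extreme. A human who ignores the algorithm's preferences within the list can lose a constant amount of accuracy. A number of grades that does not depend on $n$ lets her recover almost all of it.

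## 8 Discussion and future work

In the standard models of noisy rankings, the accuracy of the best shortlist limits the accuracy of every other form of collaboration, and $\Psi$ is the exact worst-case relation. Whether a richer interface is worth building depends on the noise. On hard instances it gains almost nothing under Mallows noise, but it can double accuracy under Gaussian noise. Design conclusions drawn from one of these models need not transfer to the other.

One case is not settled exactly. For lists of *fixed* length in a RUM with unequal wrong items, we do not know whether the term $r_2+r_3$ in Theorem 2 can be removed. Our results also concern only the probability of finding the best item. The expected value of the chosen item, and correlation beyond the Gaussian model, are natural next questions.

## References

- S. Amin, A. Bennouna, D. Huttenlocher, D. Kong, L. Lyu, A. Ozdaglar (2026). A Bayesian framework for human-AI collaboration: complementarity and correlation neglect. arXiv:2602.14331.
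- R. Bahadur, L. Goodman (1952). Impartial decision rules and sufficient statistics. *Ann. Math. Statist.* 23.
- G. Bansal et al. (2021). Does the whole exceed its parts? *CHI*.
- D. Bergemann, K. Schlag (2008). Pricing without priors. *J. Eur. Econ. Assoc.* 6.
- R. Breitling, P. Armengaud, A. Amtmann, P. Herzyk (2004). Rank products. *FEBS Letters* 573.
- G. De Toni, N. Okati, S. Thejaswi, E. Straitouri, M. Gomez-Rodriguez (2024). Towards human-AI complementarity with prediction sets. arXiv:2405.17544.
- K. Donahue, S. Gollapudi, K. Kollias (2024). When are two lists better than one? *AAAI*. arXiv:2308.11721.
- K. Donahue, N. Immorlica, B. Lucier (2025). Optimal selection using algorithmic rankings with side information. arXiv:2511.04867.
- D. Guo, J. Wu, S.-M. Yiu (2026). When can human-AI teams outperform individuals? arXiv:2605.08710.
- D. Hunter (1976). An upper bound for the probability of a union. *J. Appl. Probab.* 13.
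- T. Khovanova, D. Klain (2023). What's for dessert? arXiv:2308.16324.
- J. Kleinberg, R. Kleinberg (2018). Delegated search approximates efficient search. *EC*.
- R. Kleinberg, E. Sinanaj, É. Tardos (2026). Price of anarchy of algorithmic monoculture. arXiv:2604.00444.
- D. Lagziel, E. Lehrer (2022). Dynamic screening. arXiv:2204.13392.
- K. Peng, N. Garg, J. Kleinberg (2024). A no free lunch theorem for human-AI collaboration. arXiv:2411.15230.
- Y. Polyanskiy, H. V. Poor, S. Verdú (2011). Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory* 57.
- J. Song, P. Shahkar, K. Donahue, B. Ray Chaudhury (2025). Human-AI collaboration with misaligned preferences. arXiv:2511.02746.
- M. Steyvers, H. Tejeda, G. Kerrigan, P. Smyth (2022). Bayesian modeling of human-AI complementarity. *PNAS* 119.
- E. Straitouri, L. Wang, N. Okati, M. Gomez-Rodriguez (2023). Improving expert predictions with conformal prediction. *ICML*.

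## Appendix A: Proofs

### Proof of Lemma 1

Let $p(x,y)$ be the joint density of the scores. For a permutation $\sigma$, write $(x\circ\sigma)_l=x_{\sigma(l)}$, and define

$$W_i(x,y)=\frac1{n!}\sum_{\sigma:\,\sigma(1)=i}p(x\circ\sigma,\ y\circ\sigma).$$

After a random relabeling, this is the density of observing $(x,y)$ with the best item in slot $i$. If nonnegative functions $g_i$ satisfy $g_l(x\circ\sigma,y\circ\sigma)=g_{\sigma(l)}(x,y)$, a change of variables gives

$$\mathbb E\,g_1(X,Y)=\int\sum_iW_i\,g_i.\tag{2}$$

Taking $g_i$ to be the probability that a protocol picks $i$ shows that $\mathrm{OPT}=\int\max_iW_i$.

Monotonicity, applied term by term, and relabeling give

$$\begin{aligned}W_i(x^{ij},y)&\ge W_i(x,y)&&\text{if }x_j>x_i,\\W_i(x,y^{ij})&\ge W_i(x,y)&&\text{if }y_j>y_i,\\W_j(x,y)&=W_i(x^{ij},y^{ij}).\end{aligned}\tag{3}$$

Hence $W_j\ge W_i$ whenever $j$ dominates $i$, and an undominated item attains $\max_iW_i$.

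List the undominated items as $i_1,\dots,i_m$ in decreasing order of $x$. Then

$$\max_iW_i\le\sum_{l=1}^mW_{i_l}-\sum_{l=1}^{m-1}\min(W_{i_l},W_{i_{l+1}}).\tag{4}$$

To see this, fix a maximizer in the list and charge each consecutive pair to its member farther from the maximizer. Every other listed item is charged exactly once. By (2), the first sum in (4) integrates to $\Pr[D=0]$.

For the second sum, let $E_{ij}$ be the set of $(x,y)$ at which $j$ is the only item dominating $i$. By (2),

$$\Pr[D=1]=\sum_{i\ne j}\int_{E_{ij}}W_i.$$

Take $(x,y)\in E_{ij}$ and put $y'=y^{ij}$. Then $x_j>x_i$ and $y'_i>y'_j$, and no third item $l$ has both $x_l>x_i$ and $y'_l>y'_j$. So at $(x,y')$, the items $j$ and $i$ are undominated and consecutive, in that order. By (3),

$$W_i(x,y')\ge W_i(x,y),\qquad W_j(x,y')=W_i(x^{ij},y)\ge W_i(x,y).$$

The map $(x,y)\mapsto(x,y^{ij})$ is a measure-preserving bijection. Hence $\int_{E_{ij}}W_i$ is at most the integral of $\min(W_i,W_j)$ over the set where $j$ immediately precedes $i$ in the list. Summing over ordered pairs shows that the second sum in (4) integrates to at least $\Pr[D=1]$. ∎

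### Proof of Theorem 1

Let $S(u)$ be the success probability of the list of coverage $u$. We construct a nonincreasing function $g:(0,1)\to[0,1]$ with

$$S(u)\ge u\,g(u),\qquad\Pr[D=0]=\int_0^1g(u)\,du.\tag{5}$$

Since $S(u)\le s$, Lemma 1 then gives $\mathrm{OPT}\le\int_0^1\min(1,s/u)\,du=\Psi(s)$. The statement about $\mathrm{SET}$ follows because $\Psi$ is increasing on $(0,1]$.

**Cases (a) and (b).** Delete item 1 from the algorithm's ranking. Let $J$ be the position of the first rival in what remains, with $J=n$ if there is none. The top-$k$ list succeeds exactly when $R\le k\le J$. Also, $D=0$ exactly when $R\le J$.

We claim that $R$ and $J$ are independent. In the Mallows model, the number of inversions is $R-1$ plus the number among items $2,\dots,n$. So $R$ is independent of the order of those items. The same is true for an exchangeable algorithm. In both situations the claim follows because $J$ is a function of that order and $Y$. If instead the human is exchangeable, the law of $J$ given $X$ does not depend on $X$, which again proves the claim.

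Put $k(u)=\min\{k:F_k\ge u\}$ and $g(u)=\Pr[J\ge k(u)]$. Then $S(u)=F_{k(u)}\,g(u)\ge u\,g(u)$, and

$$\int_0^1g=\sum_kr_k\Pr[J\ge k]=\Pr[R\le J].$$

**Case (c).** Let $Z=\max\{X_j:Y_j>Y_1\}$, with $\max\emptyset=-\infty$. This variable is independent of $X_1$. Choose $t(u)$ with $\Pr[X_1>t(u)]=u$, and put $g(u)=\Pr[Z\le t(u)]$. The cutoff list succeeds exactly when $Z\le t(u)<X_1$, so $S(u)=u\,g(u)$. Finally, $\Pr[D=0]=\Pr[Z\le X_1]=\int_0^1g$. ∎

### Proof of Corollary 1

For part 1, we have $s\ln(1/s)\le1/e$, and

$$1-\Psi(s)=\int_s^1(1-s/u)\,du\ge\int_s^1(u-s)\,du=(1-s)^2/2.$$

For part 2, since $g$ is nonincreasing, $1-\varepsilon\le\int_0^1g\le u+(1-u)g(u)$. At $u=1-\sqrt\varepsilon$ this gives $g(u)\ge1-\sqrt\varepsilon$. Now apply (5).

For part 3, (5) bounds the success probability below by

$$\frac1{\ln(1/s_0)}\int_{s_0}^1g(u)\,du\ge\frac{\mathrm{OPT}-s_0}{\ln(1/s_0)}\ge s_0.\qquad∎$$

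### Proof of Theorem 2

Exchanging item 1 with the item just above it shows, by monotonicity, that $r_1\ge r_2\ge\cdots$. With $r_k=0$ for $k>n$, this implies

$$kF_{k+1}\le(k+1)F_k.\tag{6}$$

Condition on $Y_1=y$, and let $P_k(y)$ be the conditional success probability of the top-$k$ list. Each item $j\ge2$ is now a rival with probability $b_j=\Pr[Y_j>y]$, independently of the other items and of $X$. Moreover $b_2\ge\dots\ge b_n$. Define

$$u(t)=\Pr[X_1>t],\qquad q_j(t)=\Pr[X_j>t],\qquad m(t)=\sum_{j\ge2}q_j(t).$$

**Step 1: concavity.** By (1), for $t<t'$,

$$\sum_{2\le j<l}(b_j-b_l)\big(f_j(t')f_l(t)-f_j(t)f_l(t')\big)\ge0.$$

So the ratio $\sum_{j\ge2}b_jf_j(t)\big/\sum_{j\ge2}f_j(t)$ is nondecreasing in $t$ wherever it is defined. This ratio is the derivative of $\sum_jb_jq_j$ with respect to $m$, and $m$ is nonincreasing in $t$. Therefore

$$\sum_{j\ge2}b_jq_j(t)=Q(m(t))$$

for a concave nondecreasing function $Q$ on $[0,n-1]$ with $Q(0)=0$. Extend $Q$ as a constant beyond $n-1$, and put $\hat Q=\min(Q,1)$.

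**Step 2: a lower bound for lists.** Fix $2\le k\le n$. Let $\tau_k$ be the $k$th largest of $X_2,\dots,X_n$, and let $\tau_k^j$ be the same with $X_j$ omitted. An order statistic that does not exist is $-\infty$. These interlace: $\tau^j_k\le\tau_k\le\tau^j_{k-1}$.

We have $F_k=\mathbb E\,u(\tau_k)$. Items 1 and $j$ are both in the top $k$ exactly when both exceed $\tau^j_{k-1}$. This event has probability $\mathbb E\,(uq_j)(\tau^j_{k-1})$. Since the product $uq_j$ is nonincreasing,

$$\Pr[1,j\in\text{top }k]\le\mathbb E\,(uq_j)(\tau_k)\le\Pr[1,j\in\text{top }(k+1)].\tag{7}$$

Summing the right inequality over $j$ and using (6) gives

$$\mathbb E[u(\tau_k)m(\tau_k)]\le kF_{k+1}\le(k+1)F_k.$$

A list that contains item 1 fails only if it contains a rival. Apply a union bound, then the left inequality in (7), then Jensen's inequality with the weight $u(\tau_k)/F_k$:

$$F_k-P_k(y)\le\sum_{j\ge2}b_j\Pr[1,j\in\text{top }k]\le\mathbb E\big[u(\tau_k)\,Q(m(\tau_k))\big]\le F_k\,Q(k+1).$$

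Write $e_k=1-P_k(y)/F_k$. We have shown that

$$e_1=0,\qquad e_k\le\hat Q(k+1)\quad(k\ge2).\tag{8}$$

On the other hand, averaging over $y$ and using $P_k\le\min(F_k,s)$ gives

$$\mathbb E_y\sum_kr_ke_k\ge1-\sum_kr_k\min(1,s/F_k)\ge1-\Psi(s).\tag{9}$$

The last step holds because the sum is a lower Riemann sum for $\int_0^1\min(1,s/v)\,dv$.

**Step 3: an upper bound for protocols.** Condition also on $X_1=t$. Then $D$ is a sum of independent Bernoulli variables with total mean $\lambda=Q(m(t))$. For such a sum, $\Pr[D=1]\ge\lambda\Pr[D=0]$ and $\Pr[D=0]\le e^{-\lambda}$. Hence

$$\Pr[D=0]-\Pr[D=1]\le1-h(\lambda),\qquad h(\lambda):=1-(1-\lambda)_+e^{-\lambda}.$$

The function $h$ is concave and nondecreasing on $[0,\infty)$, so $h\circ Q$ is concave. Also $\mathbb E[R-1\mid X_1]=m(X_1)$. Lemma 1 and Jensen's inequality now give

$$1-\mathrm{OPT}\ge\mathbb E\,h\big(Q(m(X_1))\big)\ge\mathbb E_y\sum_{k\ge2}r_k\,h(Q(k-1)).\tag{10}$$

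**Step 4: comparison.** Since $h(\lambda)\ge\min(\lambda,1)$, (8) gives

$$\sum_{k\ge2}r_k\big(e_k-h(Q(k-1))\big)\le\sum_{k\ge2}r_k\big(\hat Q(k+1)-\hat Q(k-1)\big)\le r_2+r_3.$$

For the last step, bound $r_k$ by $r_2$ for even $k$ and by $r_3$ for odd $k$, and telescope each sum. Together with (9) and (10), this proves the first inequality.

Next, $h(0)=0$ and $h(1/3)=1-\frac23e^{-1/3}>\frac12$. By concavity, $h(\lambda)\ge\frac12\min(3\lambda,1)$. Concavity of $Q$ gives $Q(k+1)\le3Q(k-1)$ for $k\ge2$. Hence $h(Q(k-1))\ge e_k/2$, and (9) and (10) prove the second inequality. ∎

### A limit lemma for Theorems 3 and 5

Consider a sequence of superstar RUM instances whose noise is unbounded above. Let $U_i$ be the probability that a fresh wrong item's algorithm score would exceed $X_i$. Define $V_i$ in the same way for the human. All these variables are independent, and they are uniform on $(0,1)$ for $i\ge2$. By (1), $U_1$ has a nonincreasing density $\ell$. Each agent ranks in increasing order of these variables.

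**Lemma 2.** *Let $\alpha,\beta,L$ depend on $n$, with $\alpha+\beta=\ln n$, and suppose that $\alpha/L$, $\beta/L$ and $L/\ln\ln n$ tend to infinity. Suppose that*

$$\xi_n=\frac{\ln(1/U_1)-\alpha}L\qquad\text{and}\qquad\zeta_n=\frac{\ln(1/V_1)-\beta}L$$

*converge in law to independent variables $\xi$ and $\zeta$ with continuous distributions. Put $a(t)=\Pr[\xi>t]$ and $b(t)=\Pr[\zeta>-t]$. Then:*

1. *$\mathrm{OPT}$ and the success probability of the rank-product vote tend to $\Pr[\xi+\zeta>0]$.*
2. *$\max_k|P_k-a(t_k)b(t_k)|\to0$, where $t_k=(\beta-\ln k)/L$. In particular, $P_1,P_n\to0$.*
3. *$\max_kP_k$ and $\mathrm{SET}$ tend to $\sup_ta(t)b(t)$.*

*Proof.* **Part 1.** We have $nU_1V_1=e^{-L(\xi_n+\zeta_n)}$. By Lemma 1,

$$\mathrm{OPT}\le\mathbb E(1-U_1V_1)^{n-1}\to\Pr[\xi+\zeta>0].$$

For the vote, fix $\varepsilon>0$ and put $M=ne^{-\varepsilon L}$. The two positions of a wrong item, counted among wrong items only, are uniform on $\{1,\dots,n-1\}^2$. At most $M(1+\ln n)$ such pairs have product at most $M$. So the probability that some wrong item has rank product at most $M$ is at most $M(1+\ln n)/(n-1)$, which tends to 0.

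Next, $\mathbb E[R\mid U_1]\le1+nU_1$, and $nU_1=e^{\beta-L\xi_n}\to\infty$ in probability. By Markov's inequality, $R\le e^{\varepsilon L}nU_1$ with probability $1-o(1)$. The same holds for the human's position and $V_1$. Outside an event of probability $o(1)$, item 1 therefore has rank product below $M$ whenever $\xi_n+\zeta_n>3\varepsilon$. Letting $\varepsilon\to0$ gives the matching lower bound.

**Part 2.** We have $P_k=F_kG_k$, where

$$F_k=\Pr[\mathrm{Bin}(n-1,U_1)<k],\qquad G_k=\mathbb E(1-V_1)^{k-1}.$$

By compactness, it suffices to treat subsequences along which $t_k\to t\in[-\infty,\infty]$. Note that $k/(nU_1)=e^{L(\xi_n-t_k)}$. The conditional binomial probability tends to 1 when this ratio tends to infinity, by Markov's inequality. It tends to 0 when the ratio tends to 0, by Chebyshev's inequality. So $F_k\to a(t)$. Likewise $kV_1=e^{-L(\zeta_n+t_k)}$ gives $G_k\to b(t)$.

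**Part 3.** For fixed $t$, the length $k(t)=\lceil e^{\beta-tL}\rceil$ is at most $n$ for large $n$, and $t_{k(t)}\to t$. Part 2 therefore gives the limit of $\max_kP_k$. It remains to bound $\mathrm{SET}$ from above.

Let $\mathbb E_0$ denote expectation when all of $U_1,\dots,U_n$ are i.i.d. uniform. Probabilities in the rest of the proof refer to this law. The $U_i$ determine $X$. By symmetry, a rule that presents the set $S$ succeeds with probability

$$\mathbb E_0\big[\ell(U_1)\mathbf 1\{1\in S\}G_{|S|}\big]=\mathbb E_0\Big[G_{|S|}\,\frac1n\sum_{i\in S}\ell(U_i)\Big]\le\mathbb E_0\max_k\hat F_kG_k.\tag{11}$$

Here $\hat F_k=\frac1n\sum_{i\le k}\ell(U_{(i)})$, where $U_{(1)}<\dots<U_{(n)}$, and the inequality holds because $\ell$ is nonincreasing.

Let $H(u)=\frac1n\sum_i\ell(U_i)\mathbf 1\{U_i\le u\}$ and $u_0=e^{\beta/2}/n$. Since $\xi_n$ is tight and $\beta/L\to\infty$, we have $\int_0^{u_0}\ell\to0$. Also $\ell\le1/u_0$ on $(u_0,1)$. Bound the terms with $U_i\le u_0$ by their mean and the others by their variance. This gives, uniformly in $u$,

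$$\mathbb E_0\Big|H(u)-\int_0^u\ell\Big|\le2\int_0^{u_0}\ell+(nu_0)^{-1/2}\to0.\tag{12}$$

For fixed $t$ and $\delta>0$, Markov's inequality gives $U_{(k(t))}\le e^{-\alpha-(t-\delta)L}$ with probability $1-o(1)$. By (12), $\hat F_{k(t)}\le a(t-\delta)+o_P(1)$. Since $a$ is continuous, $\hat F_{k(t)}\le a(t)+o_P(1)$.

Fix $\varepsilon>0$, and choose $z_1<\dots<z_N$ with $b(z_1)<\varepsilon$, $a(z_N)<\varepsilon$ and $b(z_{i+1})-b(z_i)<\varepsilon$. The quantity $\hat F_k$ increases in $k$ and $G_k$ decreases. So for $k(z_{i+1})\le k\le k(z_i)$,

$$\hat F_kG_k\le\hat F_{k(z_i)}G_{k(z_{i+1})}\le a(z_i)b(z_i)+\varepsilon+o_P(1).$$

For $k\ge k(z_1)$ the product is at most $H(1)G_{k(z_1)}$, and for $k\le k(z_N)$ it is at most $\hat F_{k(z_N)}$. Both bounds are at most $\varepsilon+o_P(1)$. Thus

$$\max_k\hat F_kG_k\le\sup_ta(t)b(t)+\varepsilon+o_P(1).$$

The left side is at most $H(1)$, which tends to 1 in $L^1$ by (12). We may therefore take expectations, and (11) completes the proof. ∎

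### Proof of Theorem 3

Put $c=\ln(1/s)$ and $L=\sqrt{\ln n}$. For large $n$, define $z>0$ by $(L-1)z=(\ln n-cL)/2$. Let $\mu_1=\ln L$, and let all other values be 0.

Give both agents the noise $\ln(z+E)$, where $E$ is a standard exponential variable. Its density is $\exp(x+z-e^x)$ on $x>\ln z$, which is log-concave. Its upper tail there is $\exp(z-e^x)$.

Since $e^{X_1}=L(z+E)$,

$$\ln(1/U_1)=(L-1)z+LE=\tfrac12\ln n+L\,(E-c/2).$$

The same holds for $V_1$ with an independent copy $E'$. Lemma 2 applies with $\alpha=\beta=\frac12\ln n$, $\xi=E-c/2$ and $\zeta=E'-c/2$. We obtain

$$\Pr[\xi+\zeta>0]=\Pr[E+E'>c]=(1+c)e^{-c}=\Psi(s)$$

and

$$a(t)b(t)=\Pr[E>c/2+t]\,\Pr[E'>c/2-t]\le e^{-c}=s,$$

with equality at $t=0$. This proves every claim except the one about cutoff lists. For those, $\sup_tC_t\le\mathrm{SET}\to s$. Theorem 1(c) gives the matching lower bound, because $\Psi$ is strictly increasing. ∎

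### Proof of Theorem 4

Write $\phi=\phi_a+\phi_h$, $q_a=e^{-\phi_a}$ and $q_h=e^{-\phi_h}$. Abbreviate $A=A(\phi)$, $A_a=A(\phi_a)$ and $A_h=A(\phi_h)$.

**Upper bounds.** Relabel the items uniformly at random. Given the two rankings $\pi^a$ and $\pi^h$, the posterior probability of a true order $\sigma$ is proportional to

$$\exp\big(-\phi_ad(\sigma,\pi^a)-\phi_hd(\sigma,\pi^h)\big),$$

where $d$ is the Kendall distance. Take an order that starts with item $i$, and move $i$ down $l$ places, for $0\le l<n$. Each distance changes by at most $l$, so the posterior probability is multiplied by at least $e^{-l\phi}$. Every order arises exactly once in this way. So the posterior probability that $i$ is best is at most $1/\sum_le^{-l\phi}=A$, and $\mathrm{OPT}\le A$.

Next, grouping terms by $\min(i,j)$ gives

$$\frac1{A_aA_h}=\sum_{0\le i,j<n}q_a^iq_h^j\le\frac1A\Big(\frac1{A_a}+\frac1{A_h}\Big).$$

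This rearranges to $A\le A_a+A_h$.

**Lower bound.** Let $A\to0$. If $\min(A_a,A_h)\le A^{5/4}$, the better agent alone achieves at least $A-A^{5/4}$, so $k=1$ or $k=n$ suffices. Otherwise $A_aA_h\ge A^{9/4}/2$, and we take $k=\lceil A^{-3/4}\rceil$. Since $A\ge\max(1/n,\,1-e^{-\phi})$, both $k/n$ and $k\phi$ tend to 0. Hence

$$\gamma:=\frac{e^{k\phi}}{1-k/n}\to1.$$

Generate each agent's order of items $2,\dots,n$ from the top. In each of the first $k-1$ steps, at least $n-k$ items remain. The algorithm's normalizing sum is then at least $(1-k/n)/A_a$, and item $i$ has weight at most $q_a^{i-k}$. Whatever the earlier steps were, the algorithm therefore chooses item $i$ with probability at most $\gamma A_aq_a^{i-1}$. The corresponding bound holds for the human.

Let $S$ be the algorithm's first $k-1$ wrong items, and put $w(S)=\gamma A_h\sum_{i\in S}q_h^{i-1}$. Then

$$\mathbb E\,w(S)\le\gamma^2kA_aA_h\sum_{i=1}^n(q_aq_h)^{i-1}=\frac{\gamma^2kA_aA_h}A=:\bar w.$$

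We have $\bar w\le\gamma^2kA\to0$ and $k\bar w\ge A^{-1/4}/2\to\infty$. For $l\le k$, the human's first $l-1$ wrong items avoid $S$ with probability at least

$$\mathbb E\,(1-w(S))_+^{\,l-1}\ge(1-\bar w)^{l-1},$$

by Jensen's inequality.

The two positions of item 1 are independent of each other and of these orders. Each position $l\le k$ has probability at least $A_a/\gamma$ for the algorithm and $A_h/\gamma$ for the human. Therefore

$$P_k\ge\frac{kA_a}\gamma\cdot\frac{A_h}\gamma\sum_{l=1}^k(1-\bar w)^{l-1}=\gamma^{-4}A\,\big(1-(1-\bar w)^k\big)=(1-o(1))A.\qquad∎$$

### Proof of Theorem 5

Put $L=\sqrt{2\ln n}$, $\alpha=(1-\theta)\ln n$ and $\beta=\theta\ln n$. We have $U_1=1-\Phi(\sqrt{1-\theta}\,d+N)$ for a standard normal $N$. Since $-\ln(1-\Phi(x))=x^2/2+O(\ln x)$ as $x\to\infty$, Lemma 2 applies with

$$\xi=(1-\theta)c+\sqrt{1-\theta}\,N,\qquad\zeta=\theta c+\sqrt\theta\,N',$$

where $N'$ is an independent standard normal. The sum $\xi+\zeta$ is normal with mean $c$ and variance 1, so $\Pr[\xi+\zeta>0]=\Phi(c)$.

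The function $a(t)b(t)$ is the product in the statement. It is positive and tends to 0 as $|t|\to\infty$. By part 2 of Lemma 2, $t_k$ stays bounded for optimal $k$. That is, $\ln k=\theta\ln n+O(L)$. ∎

### Proof of Theorem 6

Let $T_i=c_aX_i+c_hY_i$. The joint density of the scores is a function symmetric in the items, multiplied by $\exp(\kappa\sum_i\mu_iT_i)$, where $\kappa>0$ is the reciprocal of the determinant of the noise covariance.

Identity (2) does not use independence. Exchanging two items in the sum that defines $W_i$ shows that $W_j\ge W_i$ whenever $T_j>T_i$. So picking the largest $T_i$ is optimal. With $M=\max_{j\ge2}T_j$, and because $c_a,c_h>0$,

$$\mathrm{OPT}=\Pr[T_1>M]\le\Pr[D=0].$$

Since $\rho\ge0$, the law of $Y_1$ given $X_1=t$ is stochastically nondecreasing in $t$.

**Part 1.** Let $\eta(t,y)$ be the probability that no $j\ge2$ has both $X_j>t$ and $Y_j>y$. It is nondecreasing in $y$. Put $g(t)=\mathbb E[\eta(t,Y_1)\mid X_1=t]$ and $u(t)=\Pr[X_1>t]$. Then

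$$C_t=\mathbb E\big[\mathbf 1\{X_1>t\}\,\eta(t,Y_1)\big]\ge u(t)\,g(t).$$

The variable $u(X_1)$ is uniform. With $s=\sup_tC_t$,

$$\Pr[D=0]=\mathbb E\,g(X_1)\le\mathbb E\min\big(1,\,s/u(X_1)\big)=\Psi(s).$$

**Part 2.** Choose $t_1<\dots<t_r$ with $\Pr[X_1\le t_i]=i/(r+1)$, and put $t_{r+1}=\infty$. Present the items with $X_j>t_1$. An item with $X_j\in(t_i,t_{i+1}]$ receives grade $i$ and bonus $c_at_i/c_h$. The human then maximizes $c_at_i+c_hY_j$, which never exceeds $T_j$.

Let $v(t)=\Pr[c_at+c_hY_1>M\mid X_1=t]$, a nondecreasing function of $t$. If item 1 has grade $i$, it is chosen whenever $c_at_i+c_hY_1>M$. Given that grade, this event has probability at least $v(t_i)$. So the graded list succeeds with probability at least $\frac1{r+1}\sum_{i=1}^rv(t_i)$, while

$$\mathrm{OPT}=\mathbb E\,v(X_1)\le\frac1{r+1}\Big(1+\sum_{i=1}^rv(t_i)\Big).\qquad∎$$
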